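\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\He}{\mathrm{He}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ks}{k^\star}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

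\title{End-to-End Online SGD for Conditional Diffusion Models:\\
Global Convergence and the Generative Leap Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that one run of online stochastic gradient descent on the denoising loss trains a conditional diffusion model to any fixed accuracy. No Polyak--\L{}ojasiewicz (PL) condition, warm start, or assumption on the trajectory is used. The data $(X_0,Y)\in\R^d$ have Gaussian covariates and are non-Gaussian only on an unknown low-dimensional subspace. This setting covers multi-index conditional laws and non-Gaussian component analysis with sub-exponential tails. Its difficulty is measured by the generative leap exponent $\ks$.

We study an explicit gated polynomial score network with a trainable linear encoder and skip connections of degree $h$. For a suitable size and weight decay, every significantly suboptimal point has a large gradient or a direction of negative curvature, with constants independent of $d$. This holds if $2h\ge\ks$ and fails otherwise. Consequently, perturbed SGD on all weights jointly, from any bounded initialization, reaches total-variation error $\epsilon$ after
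\[
N=\widetilde{\mathcal O}\big(d^{\lceil \ks/2\rceil}\big)
\]
online denoising samples. The exponent does not depend on $\epsilon$. The bound is nearly linear in $d$ when $\ks\le2$, which includes responses generated by ReLU networks of any depth acting on a few hidden directions. It matches a low-degree lower bound for every even $\ks$ and is within a factor $d^{1/2+o(1)}$ of it for odd $\ks\ge3$.
\end{abstract}

\section{Introduction}

A conditional diffusion model generates a response $X_0$ from side information $Y$ by reversing a noising process \citep{ho2020,song2021}. The reversal is driven by the conditional score $\nabla_x\log p_t(x\mid y)$, which is fitted by stochastic gradient descent (SGD) on a denoising loss.

Two parts of this procedure are well understood. An accurate score gives an accurate sampler \citep{chen2023}, and an exact minimizer of the empirical loss gives an accurate score \citep{fu2024,tang2025}. The remaining part is whether SGD finds a good score at all. \citet{gaur2026} bound the sampling error of a conditional model after finitely many online updates, assuming that the loss satisfies a PL inequality on a region that the iterates never leave. They pose two open problems: to prove containment for a concrete architecture and optimizer, and to obtain a conditional guarantee without PL.

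These assumptions exclude the main difficulty of training in high dimension. When the response depends on a few unknown directions of $Y$, the network must first find them, and the loss is almost flat until it does. The cost of leaving these plateaus determines how the sample complexity grows with the ambient dimension. Kernel analyses do not describe this phase, since their features do not move.

We solve both problems for data with a hidden subspace, the standard model for feature learning, and we bound the cost of the plateaus.

\paragraph{Main result and scope.}
Let $d=d_x+d_y$ be the ambient dimension and let $\ks$ be the generative leap exponent of the data (Definition~\ref{def:leap}). Theorem~\ref{thm:main} gives
\[
\E_{\mathrm{SGD}}\E_Y\big[\TV\big(p_{t_0}(\cdot\mid Y),\widehat p_{t_0}(\cdot\mid Y)\big)\big]\le\epsilon
\qquad\text{with}\qquad
N\le C\,d^{\lceil\ks/2\rceil}\log^{11}d .
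\]
Training uses the usual squared denoising loss, batch size one, a constant step size, weight decay, and a small Gaussian perturbation. Every weight is updated at every step, and the last iterate is returned. There are no layerwise stages, projections, resets, or spectral initializations.

The result has three limitations. The network is a polynomial one, designed for data that are Gaussian outside the hidden subspace. The constant $C$ and the hyperparameters depend on $\epsilon$ and on the low-dimensional law, and we do not make this dependence explicit. For odd $\ks\ge3$, a factor $\sqrt d$ separates our bound from the lower bound.

Table~\ref{tab:comparison} compares the result with earlier work. To our knowledge, no previous analysis of jointly trained SGD covers arbitrary leap structures, for either diffusion or regression.

\begin{table}[t]
\centering
\caption{Guarantees for diffusion training (top) and for multi-index models (middle). The settings and error criteria differ between rows.}
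\label{tab:comparison}
\resizebox{\linewidth}{!}{
\begin{tabular}{lll}
\toprule
\textbf{Reference}&\textbf{Method}&\textbf{Scope}\\
\midrule
\citet{tang2025}&Exact risk minimizer&Conditional laws on manifolds\\
\citet{han2024}&Gradient descent&Unconditional, kernel regime\\
\citet{shah2023}&Gradient descent&Two Gaussians, or separated ones with a warm start\\
\citet{gaur2026}&Online SGD&Conditional, PL and containment assumed\\
\midrule
\citet{abbe2023}&Layerwise SGD&A class of polynomial links\\
\citet{bietti2023}&Two-timescale gradient flow&General links, population loss\\
\citet{damian2025}&Iterated spectral estimator&General links, $d^{1\vee\ks/2}$ samples\\
\midrule
\textbf{This paper}&Online SGD on all weights&General hidden laws, $\widetilde{\mathcal O}(d^{\lceil\ks/2\rceil})$ samples\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Denoising detects every leap.} Square-loss regression of $X_0$ on $Y$ sees only the conditional mean. We show that the denoising residual, at each positive noise level, detects the nonlinear dependences that define the generative leap exponent. No transformation of the response has to be designed.
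\item \textbf{A proved replacement for PL.} The regularized loss satisfies a dimension-free strict-saddle inequality when the skip degree $h$ obeys $2h\ge\ks$. When $2h<\ks$, it has spurious second-order stationary points.
\item \textbf{Global training-to-sampling guarantee.} We prove containment and convergence of the last iterate. The number of samples is nearly linear in the number of parameters.
\item \textbf{Lower bound.} Low-degree tests need $d^{\ks/2-o(1)}$ samples, so the exponent is optimal in that framework for even $\ks$.
\end{itemize}

The landscape proof rests on three descent directions. Shrinking the weights outside the hidden subspace always lowers the objective. An unused gated unit can fit any residual correlation of degree at most $2h$ in directions that the encoder has not yet found. An unused encoder column can then take over those directions from the skip connection at a smaller cost in weight decay. This makes polynomials of high degree in the new directions available, and exposes the next leap. We never track this sequence along the trajectory. We show that a point at which none of the three directions helps is nearly optimal.

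\section{Preliminaries and Problem Formulation}

Let $(X_0,Y)\in\R^{d_x}\times\R^{d_y}$ and $d=d_x+d_y\ge2$. The case $d_y=0$ is allowed. We write $z=(x,y)$, $|\cdot|$ for Euclidean and Frobenius norms, and $P_S$ for the orthogonal projection onto a subspace $S$. A \emph{product subspace} has the form $S=S_x\oplus S_y$ with $S_x\subseteq\R^{d_x}$ and $S_y\subseteq\R^{d_y}$.

Constants $C,c>0$ may depend on the hidden law of Assumption~\ref{ass:data}, the time grid, the accuracy, the hyperparameters, and the radius of the parameter ball under discussion. They never depend on $d_x$, $d_y$, or the position of the hidden subspace.

\paragraph{Forward diffusion and conditional score.}
Let $X_t=e^{-t}X_0+\sigma_t\varepsilon$, where $\sigma_t^2=1-e^{-2t}$ and $\varepsilon\sim\cN(0,I_{d_x})$ is independent of the data. Put $Z_t=(X_t,Y)$, and let $p_t(\cdot\mid y)$ be the law of $X_t$ given $Y=y$. Define the relative score and its regression target by
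\[
\bar s_t(x,y)=\nabla_x\log p_t(x\mid y)+x,
\qquad
\chi_t=X_t-\varepsilon/\sigma_t .
\]
The denoising identity and Gaussian integration by parts give, for $t>0$ and polynomial vector fields $\psi$,
\begin{equation}\label{eq:stein}
\bar s_t(Z_t)=\E[\chi_t\mid Z_t],
\qquad
\E[(\bar s_t\cdot\psi)(Z_t)]=\E[(x\cdot\psi-\operatorname{div}_x\psi)(Z_t)].
\end{equation}
We write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the $L^2$ inner product and norm under the law of $Z_t$.

\paragraph{Hermite polynomials.}
Let $\He_\alpha(z)=\prod_i\He_{\alpha_i}(z_i)$ be the monic Hermite polynomials. For a polynomial $F(u)=\sum_\alpha F_\alpha u^\alpha$, set
\[
\|F\|^2=\sum_\alpha\alpha!\,F_\alpha^2,
\qquad
\cW F=\sum_\alpha F_\alpha\He_\alpha,
\qquad
\cD F=\nabla_x\cW F .
\]
Then $\|F\|$ is the Gaussian $L^2$ norm of $\cW F$, and $\|\partial_iF\|^2=\sum_\alpha\alpha_i\,\alpha!\,F_\alpha^2$. Neither the norm nor $\cW=\exp(-\frac12\sum_i\partial_i^2)$ depends on the choice of orthonormal coordinates.

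\paragraph{Score class.}
Fix a uniform grid $0<t_0<t_1<\dots<t_K=T$ with spacing $\Delta$. The architecture has an encoder width $r'$, a degree $m$, a skip degree $1\le h\le m$, a number $q$ of gated units, and a skip scale $\tau\in(0,1)$.

The encoder is $W=\operatorname{diag}(W_x,W_y)$, with $W_x\in\R^{d_x\times r'}$ and $W_y\in\R^{d_y\times r'}$. Let $\cA$ be the space of polynomials $a(v,w)$ on $\R^{2r'}\times\R^d$ that have total degree at most $m$ and degree at most $h$ in $w$. The variable $v$ receives the encoded input and $w$ receives the skip connection. For $a_{ji},b_{ji}\in\cA$, define
\begin{equation}\label{eq:network}
F_j(u)=\sum_{i=1}^q a_{ji}(W^\top u,\tau u)\,b_{ji}(W^\top u,\tau u),
\qquad
s_\theta(x,y,t_j)=-x+\cD F_j(x,y),
\end{equation}
for $j=1,\dots,K$. The parameter $\theta$ consists of $W_x$, $W_y$, and the coefficients of all $a_{ji},b_{ji}$ in the normalized monomial basis. Thus
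\[
|\theta|^2=|W|^2+\sum_{j,i}\big(\|a_{ji}\|^2+\|b_{ji}\|^2\big).
\]
There are $\mathcal O(d^h)$ parameters. The polynomial $\sum_ia_{ji}b_{ji}$ has $\mathcal O(d^{2h})$ coefficients, and the chain rule expresses $\cW$ as a differential operator acting on it. The score and its parameter gradient can therefore be evaluated in $d^{\mathcal O(h)}$ operations.

\paragraph{Randomized-time denoising objective.}
An online sample is $\xi=(X_0,Y,J,\varepsilon)$, where $J$ is independent and uniform on $\{1,\dots,K\}$. Its denoising loss is
\[
\ell_{\rm den}(\theta;\xi)=\big|s_\theta(X_{t_J},Y,t_J)+\varepsilon/\sigma_{t_J}\big|^2
=\big|\cD F_J(Z_{t_J})-\chi_{t_J}\big|^2 .
\]
By \eqref{eq:stein}, the expected loss differs by a constant from the score error $\cE$. With weight decay $\lambda>0$, we set
\[
\cE(\theta)=\frac1K\sum_{j=1}^K\|\cD F_j-\bar s_{t_j}\|_{t_j}^2,
\qquad
\Phi(\theta)=\cE(\theta)+\frac\lambda2|\theta|^2 .
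\]
Since $\cE$ is measured against the true score, it includes both approximation and optimization error.

\paragraph{Online stochastic-gradient training.}
With fresh samples $\xi_n$ and independent perturbations $\Xi_n\sim\cN(0,I)$, the update is
\begin{equation}\label{eq:sgd}
\theta_{n+1}=\theta_n-\eta\big(\nabla_\theta\ell_{\rm den}(\theta_n;\xi_n)+\lambda\theta_n+\Xi_n\big),
\qquad n=0,\dots,N-1 .
\end{equation}

\paragraph{Generated law.}
Given $y$, draw $x_K\sim\cN(0,I_{d_x})$. For $j=K,\dots,1$, use the parameter $\theta_N$ and fresh standard Gaussian vectors $\varepsilon_j$ to set
\begin{equation}\label{eq:sampler}
x_{j-1}=e^{-\Delta}x_j+2(1-e^{-\Delta})\,\cD F_j(x_j,y)+\sqrt{1-e^{-2\Delta}}\,\varepsilon_j .
\end{equation}
The law of $x_0$ is $\widehat p_{t_0}(\cdot\mid y)$. This is the relative-score integrator of \citet{conforti2025}. It is exact for standard Gaussian data, which lets us choose $K$ independently of $d$.

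\section{Main Results}

\subsection{Distributional Assumption and the Leap Exponent}

\begin{assumption}[Hidden subspace]\label{ass:data}
There is an unknown product subspace $E=V\oplus U$ of dimension $r=d_x'+d_y'$ with the following properties.
\begin{enumerate}
\item $Y\sim\cN(0,I_{d_y})$.
\item $P_{E^\perp}Z_0$ is standard Gaussian on $E^\perp$ and independent of $P_EZ_0$.
\item In some orthonormal bases of $V$ and $U$, the vector $P_EZ_0$ has law $Q$, and $\int e^{c|z|}\,Q(dz)<\infty$ for some $c>0$.
\end{enumerate}
\end{assumption}

We call $Q$ the \emph{hidden law} and keep it fixed as $d$ grows. It need not have a density, and the conditional law of the response need not be continuous in $y$.

\begin{definition}[Generative leap exponent]\label{def:leap}
Let $S\subseteq E$ be a product subspace, and let $E\ominus S$ be its orthogonal complement in $E$. In orthonormal coordinates on these two spaces, call $S$ \emph{$k$-closed} if
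\[
\E\big[\He_\beta(P_SZ_0)\,\He_\alpha(P_{E\ominus S}Z_0)\big]=0
\qquad\text{for all $\beta$ and all $1\le|\alpha|\le k$.}
\]
Call $S$ \emph{sufficient} if it is $k$-closed for every $k$. The exponent $\ks$ is the least $k\ge1$ for which every $k$-closed product subspace is sufficient.
\end{definition}

By moment determinacy, $S$ is sufficient exactly when $P_{S^\perp}Z_0$ is standard Gaussian and independent of $P_SZ_0$. So whenever a known subspace misses part of the structure, some moment of degree at most $\ks$ in the remaining directions reveals this. The exponent is always finite. Indeed, the projectors onto $k$-closed subspaces form a decreasing sequence of algebraic sets, and such a sequence stabilizes by Hilbert's basis theorem.

\begin{remark}[Multi-index models]\label{rem:multiindex}
Suppose $\E\langle e,X_0\rangle^2\ne1$ for every unit vector $e\in V$. Then every $2$-closed subspace contains $V$. Moreover, $V\oplus S_y$ is $k$-closed exactly when
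\[
\E\big[\He_\alpha(P_{U\ominus S_y}Y)\mid P_VX_0,P_{S_y}Y\big]=0,\qquad 1\le|\alpha|\le k .
\]
Apart from the distinction between the values $1$ and $2$, the exponent $\ks$ is then that of \citet{damian2025}. They show that it is at most $2$ for every continuous piecewise linear link, and equals $k$ for the parity of $k$ Gaussian signs.

A response of fixed dimension, or one supported on an unknown subspace $V$, reduces to this case. Take $V$ to be the span of its support, and replace $X_0$ by $X_{t_0/2}/\sigma_{t_0/2}$. The new response is standard Gaussian on $V^\perp$ and has second moments greater than $1$ on $V$. The independent noise does not affect the vanishing of the mixed moments above. The forward process of the new response passes through the law of $X_{t_0}/\sigma_{t_0}$ at a known positive time.
\end{remark}

\subsection{Geometry of the Denoising Objective}

The origin is a critical point of $\Phi$, so a global PL inequality is unavailable. The next theorem gives a second-order substitute and shows when it holds.

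\begin{theorem}[Dimension-free strict saddles]\label{thm:landscape}
Suppose Assumption~\ref{ass:data} holds. Fix the grid, $r'>r$, and $h\ge1$.
\begin{enumerate}
\item[(a)] Let $2h\ge\ks$ and $\delta\in(0,1)$. Take any sufficiently large $m$, any $q>2\binom{3r'+m}{m}$, any sufficiently small $\tau$, and $\lambda=\tau^{2m+1}$. For every $R$ there is $c>0$ such that
\begin{equation}\label{eq:strict}
|\theta|\le R,\quad\Phi(\theta)>3\delta
\quad\Longrightarrow\quad
|\nabla\Phi(\theta)|\ge c
\quad\text{or}\quad
\lambda_{\min}\big(\nabla^2\Phi(\theta)\big)\le-c .
\end{equation}
The thresholds for $m,\tau$ and the constant $c$ do not depend on $d_x$, $d_y$, or $E$.
\item[(b)] Let $2h<\ks$. There is $\delta_0>0$ such that, for all $d_x,d_y,m,q,\tau,\lambda$, some $\theta$ satisfies $\nabla\Phi(\theta)=0$, $\nabla^2\Phi(\theta)\succeq0$, and $\cE(\theta)\ge\delta_0$.
\end{enumerate}
\end{theorem}

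\subsection{Finite-Time Online Optimization}

\begin{proposition}[Containment and convergence]\label{prop:sgd}
In the setting of Theorem~\ref{thm:landscape}(a), let $|\theta_0|\le R_0$, and let $M\ge3$ be any upper bound on the number of parameters. Run \eqref{eq:sgd} with
\[
\eta=\frac1{M\log^6M},\qquad N=\lceil M\log^{11}M\rceil .
\]
There are constants $R,C$, independent of $M$, such that with probability at least $1-C/\log M$,
\[
\max_{n\le N}|\theta_n|\le R
\qquad\text{and}\qquad
\Phi(\theta_N)\le4\delta .
\]
\end{proposition}

\subsection{Training-to-Sampling Bound}

\begin{theorem}[Online sample complexity]\label{thm:main}
Fix a hidden law $Q$, a stopping time $t_0>0$, an accuracy $\epsilon\in(0,1)$, and $R_0>0$. Put $h=\lceil\ks/2\rceil$. There are $T,K,r',m,q,\tau,\lambda,C_0$, depending only on $(Q,t_0,\epsilon,R_0)$, for which the following holds.

Let $(X_0,Y)$ satisfy Assumption~\ref{ass:data} with hidden law $Q$, in any ambient dimensions. Start \eqref{eq:sgd} from any $|\theta_0|\le R_0$, and use $\eta,N$ from Proposition~\ref{prop:sgd} with $M=C_0d^h$. Then
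\[
N=\mathcal O\big(d^{\lceil\ks/2\rceil}\log^{11}d\big)
\qquad\text{and}\qquad
\E_{\mathrm{SGD}}\E_Y\big[\TV\big(p_{t_0}(\cdot\mid Y),\widehat p_{t_0}(\cdot\mid Y)\big)\big]\le\epsilon .
\]
\end{theorem}

For example, let $g$ be a fixed ReLU network of any depth, and let the response be $\pm g(P_UY)$ with an independent uniform sign. Its conditional mean is zero, so square-loss regression receives no signal. The response carries the same information as the piecewise linear function $|g|$. By Remark~\ref{rem:multiindex}, diffusion training learns its stopped conditional law from $\widetilde{\mathcal O}(d)$ samples. For the parity of four hidden signs, it uses $\widetilde{\mathcal O}(d^2)$ samples.

\subsection{Lower Bound}

Let $\ks\ge2$, and choose a $(\ks-1)$-closed product subspace $S$ that is not sufficient. Under the \emph{null} law, $P_SZ_0$ keeps its distribution and $P_{S^\perp}Z_0$ is an independent standard Gaussian vector. Under the \emph{planted} law, all samples from the data distribution are rotated by one Haar-random orthogonal map that fixes $S$ pointwise and preserves the $x$ and $y$ blocks. Let $d_*$ be the smallest ambient dimension of a block in which $S$ differs from $E$.

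\begin{proposition}[Low-degree lower bound]\label{prop:lower}
Fix $\kappa>0$, and let $n\le d_*^{\ks/2-\kappa}$. Let $\Psi$ be a function of $n$ samples that is square integrable under the null and is a polynomial of degree at most $d_*^{\kappa/(3\ks)}$ in their $S^\perp$ coordinates. Then, uniformly in $\Psi$ as $d_*\to\infty$,
\[
\big|\E_{\rm planted}\Psi-\E_{\rm null}\Psi\big|^2=o(1)\operatorname{Var}_{\rm null}\Psi .
\]
\end{proposition}

The null and planted scores are separated by a positive distance that does not depend on $d$. A score learner that is accurate under both laws therefore distinguishes them. Within the low-degree framework for computational hardness \citep{kunisky2019}, Theorem~\ref{thm:main} has the optimal exponent whenever $\ks$ is even and $d_*\asymp d$. The latter holds if $d_x\asymp d_y$, if $d_y=0$, or if $d_x=\mathcal O(d_y)$ and $S\supseteq V$. Extending such a bound to all polynomial-time algorithms remains conjectural.

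\subsection{Extension to the Original Conditional Data Law}

\begin{corollary}\label{cor:original}
If $Q$ has a Lebesgue density, one can choose $t_0=t_0(Q,\epsilon)$ so that Theorem~\ref{thm:main} holds with $p_0(\cdot\mid Y)$ in place of $p_{t_0}(\cdot\mid Y)$.
\end{corollary}

\section{Conclusion}

For data with a hidden subspace, the optimization geometry of conditional diffusion training can be derived from the distribution. The generative leap exponent decides whether our score network has spurious second-order stationary points. When it has none, online SGD stays bounded and converges after $\widetilde{\mathcal O}(d^{\lceil\ks/2\rceil})$ samples.

Three questions remain. Can joint training remove the factor $\sqrt d$ for odd exponents? What is the dependence on $\epsilon$ under smoothness assumptions on $Q$? Does a similar landscape theorem hold for standard activations, or for non-Gaussian nuisance directions?

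\appendix

\section{Related Work}

Finite-time guarantees for diffusion training have been obtained under PL conditions \citep{gaur2025,gaur2026}, through neural tangent kernels \citep{han2024,strasman2026}, and for special Gaussian mixtures \citep{shah2023}. For unconditional models, \citet{huang2026} learn a manifold and then a score on it. \citet{bardone2026} study how a simple denoiser acquires higher-order statistics. \citet{wang2026} relates denoising to moment access through Stein's identity and gives a two-stage learner for hidden structure.

In single-index regression, online SGD needs about $d^{k-1}$ samples at information exponent $k\ge3$ \citep{benarous2021}, and smoothing reduces this to $d^{k/2}$ \citep{damian2023}. \citet{abbe2023} and \citet{bietti2023} describe the successive leaps that occur with several hidden directions. The generative exponent and its leap version are due to \citet{damian2024,damian2025}. Definition~\ref{def:leap} and Proposition~\ref{prop:lower} adapt their definition and lower bound to a jointly hidden response and covariate. Gradient methods can go beyond correlational queries by changing the loss or reusing data \citep{joshi2024,lee2024}. Nearly optimal rates are known for single-index models \citep{chen2025} and, with layerwise training, for generic multi-index models \citep{zhang2025}.

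Several ideas in our proofs come from earlier work. The spare-unit argument is that of \citet{burer2003} and \citet{haeffele2017}. Splitting a moment into two balanced factors is a form of tensor unfolding \citep{montanari2014}. \citet{mousavi2023} showed that sufficient weight decay drives first-layer weights into the relevant subspace. Our escape argument follows \citet{ge2015} and the coupling of \citet{jin2021}. We carry it out with second moments in order to keep the sample size nearly linear in the parameter count.

\section{Proofs of Intermediate Lemmas}

\subsection{The Denoising Loss Detects Every Leap}

In this subsection and the next, we work on $E$ alone, so that $d=r$. For a product subspace $S$, put
\[
\bar s_{t,S}=\E[P_S\bar s_t(Z_t)\mid P_SZ_t].
\]
By \eqref{eq:stein}, this is the relative conditional score of the marginal $P_SZ_t$. Let $\cT(S,m)$ be the space of polynomials on $E$ that have total degree at most $2m$ and degree at most $2h$ in the variables of $E\ominus S$. The map $\cW$ is a bijection of this space.

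In any orthonormal basis whose vectors each lie in $V$ or $U$,
\begin{equation}\label{eq:ou}
\E\,\He_\alpha(Z_t)=e^{-t|\alpha_x|}\,\E\,\He_\alpha(Z_0),
\end{equation}
where $\alpha_x$ is the response part of $\alpha$. Hence closedness and sufficiency mean the same for $Z_t$ as for $Z_0$.

\begin{lemma}\label{lem:leap}
Let $2h\ge\ks$ and $t>0$. If $\langle\bar s_t-\bar s_{t,S},\cD G\rangle_t=0$ for all $m$ and all $G\in\cT(S,m)$, then $\bar s_t=\bar s_{t,S}$.
\end{lemma}

\begin{proof}
Fix $1\le|\alpha|\le2h$. Put $H=\He_\alpha(P_{E\ominus S}Z_t)$ and $\zeta=\E[H\mid P_SZ_t]$. Let $(x_S,y_S)$ be the coordinates on $S$, and let $\varphi_t$ be the centered Gaussian density of variance $\sigma_t^2$ on $S_x$. Since $P_{S_x}\varepsilon$ is independent of $(H,Z_0)$,
\[
\zeta(x_S,y_S)=
\frac{\E[H\,\varphi_t(x_S-e^{-t}P_{S_x}X_0)\mid P_{S_y}Y=y_S]}
{\E[\varphi_t(x_S-e^{-t}P_{S_x}X_0)\mid P_{S_y}Y=y_S]} .
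\]
This is smooth in $x_S$. Differentiating it and applying \eqref{eq:stein} gives
\[
\nabla_x\zeta=\operatorname{Cov}\big(H,-P_{S_x}\varepsilon/\sigma_t\,\big|\,P_SZ_t\big)
=\E\big[H\,(P_S\bar s_t-\bar s_{t,S})\,\big|\,P_SZ_t\big].
\]
In particular, $\zeta$ and $\nabla_x\zeta$ are square integrable.

Take $\cW G=g(P_Sz)\He_\alpha(P_{E\ominus S}z)$ for a polynomial $g$. Its gradient has a component $\He_\alpha\nabla_xg$ in $S_x$, to which the last display applies. To the orthogonal component $g\nabla_x\He_\alpha$ we apply \eqref{eq:stein} and the Hermite eigenvalue equation. The result is
\[
0=\langle\bar s_t-\bar s_{t,S},\cD G\rangle_t
=\E\big[\nabla_x\zeta\cdot\nabla_xg+|\alpha_x|\,\zeta g\big].
\]
By Lemma~\ref{lem:density}, we may let $g$ and $\nabla_xg$ tend to $\zeta$ and $\nabla_x\zeta$. Hence $\E[|\nabla_x\zeta|^2+|\alpha_x|\zeta^2]=0$.

If $\alpha_x\ne0$, this gives $\zeta=0$. If $\alpha_x=0$, then $\zeta$ depends only on $y_S$, because the conditional density of $x_S$ is positive. In that case $\zeta=\E[H\mid P_{S_y}Y]$, which vanishes since $Y$ is standard Gaussian. Thus $S$ is $2h$-closed and therefore sufficient, so $\bar s_t=\bar s_{t,S}$.
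\end{proof}

We need a version of this lemma that is uniform in $S$ and uses a finite degree.

\begin{lemma}\label{lem:uniform}
Let $2h\ge\ks$ and $t,\delta>0$. For all sufficiently large $m$, the following holds for every product subspace $S$. If $F$ is a polynomial on $S$ of degree at most $2m$ and
\begin{equation}\label{eq:nearorth}
|\langle\bar s_t-\cD F,\cD G\rangle_t|\le m^{-1}\|\cD G\|_t
\qquad\text{for all }G\in\cT(S,m),
\end{equation}
then $\|\bar s_t-\cD F\|_t^2\le\delta$.
\end{lemma}

\begin{proof}
Suppose there are counterexamples $(m_n,S_n,F_n)$ with $m_n\to\infty$. Along a subsequence, $S_n=O_nS$ for block-orthogonal maps $O_n\to I$. For every fixed polynomial $G$, we have $\cD(G\circ O_n^\top)\to\cD G$ in $L^2$.

We also have $\bar s_{t,S_n}\to\bar s_{t,S}$ in $L^2$. To see this, let $\rho>0$ be the density of $Z_t$ relative to the standard Gaussian measure $\gamma$. Then
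\[
\bar s_{t,S_n}=P_{S_n}\frac{\E_\gamma[\bar s_t\rho\mid P_{S_n}z]}{\E_\gamma[\rho\mid P_{S_n}z]} .
\]
Rotations act strongly continuously on $L^1(\gamma)$, so the numerator and denominator converge in $L^1(\gamma)$. The ratio therefore converges in probability. Its squared norm is uniformly integrable by conditional Jensen, which gives convergence in $L^2$.

Let $\Pi_n$ be the $L^2$ projection onto the fields $\cD G$ with $G$ a polynomial on $S_n$ of degree at most $2m_n$. Then $\Pi_n\bar s_t=\Pi_n\bar s_{t,S_n}$, and \eqref{eq:nearorth} gives $\|\Pi_n\bar s_t-\cD F_n\|_t\le1/m_n$. By Lemma~\ref{lem:density}, $\bar s_{t,S}$ is a limit of polynomial gradients on $S$. Together with the two convergence statements above, this shows that $\|\bar s_{t,S_n}-\Pi_n\bar s_{t,S_n}\|_t\to0$. Hence $\cD F_n\to\bar s_{t,S}$.

Now fix $G\in\cT(S,m)$, apply \eqref{eq:nearorth} to $G\circ O_n^\top$, and pass to the limit. We obtain the hypothesis of Lemma~\ref{lem:leap}. Thus $\cD F_n\to\bar s_t$, a contradiction.
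\end{proof}

\subsection{Stationary Points on the Hidden Subspace}

\begin{lemma}\label{lem:sosp}
Let $d=r$, and choose the hyperparameters as in Theorem~\ref{thm:landscape}(a). If $\nabla\Phi(\theta)=0$ and $\nabla^2\Phi(\theta)\succeq0$, then $\Phi(\theta)\le2\delta$.
\end{lemma}

\begin{proof}
Take $m\ge h$ large enough for Lemma~\ref{lem:uniform} at all times $t_1,\dots,t_K$. In this proof, constants do not depend on $\tau$, $\lambda$, or $\theta$. Along every smooth curve through $\theta$, the first derivative of $\Phi$ vanishes and the second is nonnegative.

Take singular value decompositions of $W_x$ and $W_y$. Orthogonal changes of coordinates within the blocks preserve $\cA$ and its norm. We may therefore assume that the inputs in \eqref{eq:network} are
\[
v_l=\omega_lu_l,\quad w_l=\tau u_l\quad(l\le r),
\qquad
v_l=0\quad(l>r),
\]
with $\omega_l\ge0$. Set $\omega_l=0$ for $l>r$. Let $f$ range over all the polynomials $a_{ji}$ and $b_{ji}$, and define
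\[
\Omega=\sum_f\|f\|^2,
\qquad
\Lambda_j(G)=\frac2K\langle\bar s_{t_j}-\cD F_j,\cD G\rangle_{t_j}.
\]
Thus $-\Lambda_j$ is the derivative of $\cE$ with respect to $F_j$.

The operator $\cD$ annihilates monomials that contain no response variable. On the span of the other monomials of degree at most $2m$, it is injective, because $Z_{t_j}$ has a positive density. That span does not depend on our choice of basis, and on it
\begin{equation}\label{eq:equiv}
c\|G\|\le\|\cD G\|_{t_j}\le C\|G\| .
\end{equation}

\step{Step 1: First-order identities.}
Multiply every $f$ by $e^s$ and differentiate at $s=0$. This gives
\begin{equation}\label{eq:scale}
\sum_j\Lambda_j(F_j)=\lambda\Omega/2 .
\end{equation}
The right side is nonnegative, so $\sum_j\|\cD F_j\|_{t_j}^2\le\sum_j\|\bar s_{t_j}\|_{t_j}^2\le C$ by Cauchy--Schwarz.

Next, multiply column $l$ of $W$ by $e^s$ and replace $v_l$ by $e^{-s}v_l$ in every $f$. The network is unchanged, so the derivative of $|\theta|^2$ must vanish:
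\begin{equation}\label{eq:balance}
\omega_l^2=\sum_f\|\partial_{v_l}f\|^2 .
\end{equation}
In particular, $|W|^2\le m\Omega$, and no $f$ depends on $v_l$ for $l>r$.

\step{Step 2: A spare gated unit.}
Fix $j$. Since $q>2\dim\cA$, there is a unit vector $\nu\in\R^q$ with $\sum_i\nu_ia_{ji}=\sum_i\nu_ib_{ji}=0$. Given $a,b\in\cA$, add $s\nu_ia$ to $a_{ji}$ and $\pm s\nu_ib$ to $b_{ji}$. This adds $\pm s^2(ab)(W^\top u,\tau u)$ to $F_j$ and $s^2(\|a\|^2+\|b\|^2)$ to $|\theta|^2$. The second-order condition gives
\[
\big|\Lambda_j\big((ab)(W^\top u,\tau u)\big)\big|\le\frac\lambda2\big(\|a\|^2+\|b\|^2\big).
\]
Every monomial $v^\beta w^\kappa$ with $|\beta|+|\kappa|\le2m$ and $|\kappa|\le2h$ is a product of two monomials in $\cA$. For such multi-indices on $\{1,\dots,r\}$, we conclude that
\begin{equation}\label{eq:dual}
\omega^\beta\tau^{|\kappa|}\,\big|\Lambda_j(u^{\beta+\kappa})\big|\le C\lambda .
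\end{equation}

\step{Step 3: A spare encoder column.}
Fix $l\le r$. Since $r'>r$, there is a zero column $l'>r$ in the same block. Replace it by $se_l$, so that $v_{l'}=su_l$. In every $f$, make the substitution
\[
w_l\ \longmapsto\ \frac s\tau\,v_{l'}+\Big(1-\frac{s^2}{\tau^2}\Big)w_l .
\]
The new polynomials lie in $\cA$. On the actual inputs the right side equals $\tau u_l$, so the network is unchanged. The part of $f$ of degree $n$ in $w_l$ has its squared norm multiplied by
\[
\Big(\frac{s^2}{\tau^2}+\Big(1-\frac{s^2}{\tau^2}\Big)^2\Big)^n=1-\frac{ns^2}{\tau^2}+o(s^2),
\]
and these parts remain orthogonal. Hence $|\theta|^2$ changes by $s^2\big(1-\tau^{-2}\sum_f\|\partial_{w_l}f\|^2\big)+o(s^2)$. The second-order condition now gives
\begin{equation}\label{eq:skip}
\sum_f\|\partial_{w_l}f\|^2\le\tau^2\le1 .
\end{equation}

\step{Step 4: A norm bound independent of the weight decay.}
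Call an index $l$ \emph{large} if $\omega_l\ge1$. Expand $\sum_ia_{ji}b_{ji}=\sum_{\beta,\kappa}B_{j\beta\kappa}v^\beta w^\kappa$. Suppose that $\kappa\ne0$, or that $\beta$ involves an index that is not large. In each factorization of $v^\beta w^\kappa$, one factor contains the corresponding variable. By \eqref{eq:balance} or \eqref{eq:skip}, the coefficients of that factor have sum of squares at most $1$ over $i$. Cauchy--Schwarz therefore gives $|B_{j\beta\kappa}|\le C\sqrt\Omega$.

Write $F_j=F_j'+F_j''$, where $F_j'$ collects the monomials $u^\alpha$ that involve only large indices. The polynomial $F_j''$ is a sum of terms $B_{j\beta\kappa}\omega^\beta\tau^{|\kappa|}u^{\beta+\kappa}$ of the kind just considered. By \eqref{eq:dual}, $|\Lambda_j(F_j'')|\le C\lambda\sqrt\Omega$.

In $F_j'$, monomials with no response variable contribute nothing to $\Lambda_j$. The other coefficients are bounded by $C$, by Step 1 and \eqref{eq:equiv}. For each of their monomials, \eqref{eq:dual} with $\kappa=0$ gives $|\Lambda_j(u^\alpha)|\le C\lambda$. Hence $|\Lambda_j(F_j')|\le C\lambda$.

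Substituting both bounds into \eqref{eq:scale} gives $\Omega\le C(1+\sqrt\Omega)$. Thus $|\theta|\le C$.

\step{Step 5: The score is accurate.}
Let $S$ be the span of the vectors $e_l$ with $\omega_l\ge\tau$. This is a product subspace. Put $F_j^S=F_j\circ P_S$. In \eqref{eq:network}, every occurrence of a variable outside $S$ carries a factor $\omega_l<\tau$ or a factor $\tau$. Step 4 therefore gives $\|F_j-F_j^S\|\le C\tau$.

For a monomial $u^\alpha\in\cT(S,m)$, apply \eqref{eq:dual} with $\beta$ the part of $\alpha$ in $S$ and $\kappa$ the rest. We obtain $|\Lambda_j(u^\alpha)|\le C\lambda\tau^{-2m}=C\tau$. It follows that
\[
\big|\langle\bar s_{t_j}-\cD F_j^S,\cD G\rangle_{t_j}\big|\le C\tau\|G\|,
\qquad G\in\cT(S,m).
\]
Deleting the monomials of $G$ with no response variable does not change $\cD G$. By \eqref{eq:equiv}, we may thus replace the right side by $C\tau\|\cD G\|_{t_j}$.

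For small $\tau$, condition \eqref{eq:nearorth} holds, and Lemma~\ref{lem:uniform} gives $\|\bar s_{t_j}-\cD F_j^S\|_{t_j}^2\le\delta$ for every $j$. Hence $\Phi(\theta)\le\delta+C\tau+C\lambda\le2\delta$ for small $\tau$.
\end{proof}

\subsection{The Landscape in the Ambient Space}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Let $\Theta_E$ be the linear space of parameters for which the columns of $W$ lie in $E$ and all $a_{ji},b_{ji}$ depend on $w$ only through $P_Ew$. Let $\theta_E$ be the orthogonal projection of $\theta$ onto $\Theta_E$. Up to an isometry, the restriction of $\Phi$ to $\Theta_E$ is the function of Lemma~\ref{lem:sosp}, which does not depend on $d$.

\step{Step 1: Decompose the score error.}
Write $F_j=\sum_nF_j^{(n)}$, where $F_j^{(n)}$ is homogeneous of degree $n$ in the variables of $E^\perp$. The term $F_j^{(0)}$ is the polynomial defined by $\theta_E$.

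The vector $P_{E^\perp}Z_t$ is standard Gaussian and independent of $P_EZ_t$. As a function of this vector, the $V$ component of $\cD F_j^{(n)}$ has Hermite degree exactly $n$. The $V^\perp$ component has Hermite degree exactly $n-1$, and it vanishes for $n=0$. The true score $\bar s_t$ takes values in $V$ and depends only on $P_EZ_t$. Orthogonality of different Hermite degrees gives
\begin{equation}\label{eq:split}
\cE(\theta)=\cE(\theta_E)+\frac1K\sum_j\sum_{n\ge1}\|\cD F_j^{(n)}\|_{t_j}^2 .
\end{equation}

\step{Step 2: A small gradient forces $\theta$ close to $\Theta_E$.}
Let $A_s=P_E+e^sP_{E^\perp}$. Replace $W$ by $A_sW$, and replace each polynomial $f(v,w)$ among the $a_{ji},b_{ji}$ by $f(v,A_sw)$. This defines a linear flow $e^{s\mathsf G}$ on parameters. Its generator $\mathsf G$ is symmetric, has eigenvalues in $\{0,1,\dots,h\}$, and has kernel $\Theta_E$.

The flow sends $F_j(u)$ to $F_j(A_su)$, so it multiplies $F_j^{(n)}$ by $e^{ns}$. By \eqref{eq:split}, $\cE$ is nondecreasing along it. Therefore
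\[
\lambda|\theta-\theta_E|^2\le\lambda\langle\theta,\mathsf G\theta\rangle
\le\langle\nabla\Phi(\theta),\mathsf G\theta\rangle
\le h\,|\nabla\Phi(\theta)|\,|\theta-\theta_E| ,
\]
and $|\theta-\theta_E|\le h|\nabla\Ph(\theta)|/\lambda$.

\step{Step 3: Proof of (a).}
Suppose that no $c$ satisfies \eqref{eq:strict}. Then there are points $\theta^{(n)}$, possibly in different ambient dimensions, with
\[
|\theta^{(n)}|\le R,\qquad \Phi(\theta^{(n)})>3\delta,\qquad
|\nabla\Phi(\theta^{(n)})|\le1/n,\qquad \nabla^2\Phi(\theta^{(n)})\succeq-I/n .
\]
Step 2 gives $|\theta^{(n)}-\theta^{(n)}_E|\to0$. By Lemma~\ref{lem:moments}, the function $\Phi$, its gradient, and its Hessian are Lipschitz on the ball, uniformly in $d$. The projections $\theta_E^{(n)}$ lie in a ball of one fixed finite-dimensional space. Any limit point has zero gradient and positive semidefinite Hessian for the restricted function, and has value at least $3\delta$. This contradicts Lemma~\ref{lem:sosp}.

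\step{Step 4: Proof of (b).}
Choose a $2h$-closed product subspace $S$ that is not sufficient. Let $\Phi^\circ$ be the objective for the law in which $P_SZ_0$ is unchanged and $P_{S^\perp}Z_0$ is an independent standard Gaussian vector. Define $\Theta_S$ and $\theta_S$ as above. By \eqref{eq:split} for this law, $\Phi^\circ(\theta)\ge\Phi^\circ(\theta_S)$. Since $\Phi^\circ$ is coercive, it has a global minimizer $\theta^\circ\in\Theta_S$.

By \eqref{eq:stein}, each objective is, up to a constant and the common weight decay, the average over $j$ of the expectation of
\[
|\cD F_j|^2-2\,x\cdot\cD F_j+2\operatorname{div}_x\cD F_j .
\]
The terms of order at most two in $\theta-\theta_S$ are polynomials of degree at most $2h$ in the variables of $S^\perp$. By closedness and \eqref{eq:ou}, they have the same expectations under the two laws. Thus $\Phi$ and $\Phi^\circ$ have the same gradient and Hessian at $\theta^\circ$, so $\nabla\Phi(\theta^\circ)=0$ and $\nabla^2\Phi(\theta^\circ)\succeq0$.

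At $\theta^\circ$, the field $\cD F_j$ takes values in $S_x$ and depends only on $P_Sz$. Hence
\[
\cE(\theta^\circ)\ge\delta_0:=\frac1K\sum_j\|\bar s_{t_j}-\bar s_{t_j,S}\|_{t_j}^2 .
\]
Finally, $\delta_0>0$. Equality of the scores would give equality of the two conditional laws at time $t_j$, and then $S$ would be sufficient.
\end{proof}

\subsection{Finite-Time Online Optimization}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
By enlarging $C$, we may assume that $M$ is large. Choose a constant $R$ with $\lambda R^2/2>\Phi(\theta_0)+1$, and let $c$ be given by \eqref{eq:strict} for this radius.

Let $\ell$ be the sample loss of Lemma~\ref{lem:moments}. Multiply it by a smooth radial cutoff that equals $1$ on $\{|\theta|\le R+2\}$ and vanishes outside $\{|\theta|\le R+3\}$. Call the product $\widetilde\ell$ and its mean $\widetilde\Phi$. We analyze SGD for $\widetilde\ell$, and Step 1 shows that it agrees with \eqref{eq:sgd} with high probability.

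By Lemma~\ref{lem:moments}, $\widetilde\Phi$ and its first three derivatives are globally bounded in operator norm. Summing the directional bounds over at most $M$ coordinates gives
\begin{equation}\label{eq:noise}
\E|\nabla\widetilde\ell(\theta;\xi)+\Xi|^2\le CM,
\qquad
\E|\nabla\widetilde\ell(\theta;\xi)-\nabla\widetilde\ell(\theta';\xi)|^2\le CM|\theta-\theta'|^2 .
\end{equation}

\step{Step 1: Near-monotonicity and containment.}
Let $g_n=\nabla\widetilde\ell(\theta_n;\xi_n)+\Xi_n$. Smoothness gives
\[
\widetilde\Phi(\theta_{n+1})\le\widetilde\Phi(\theta_n)-\eta|\nabla\widetilde\Phi(\theta_n)|^2
-\eta\big\langle\nabla\widetilde\Phi(\theta_n),g_n-\nabla\widetilde\Phi(\theta_n)\big\rangle+C\eta^2|g_n|^2 .
\]
Since $\eta^2MN\le2/\log M$, summing and taking expectations yields
\begin{equation}\label{eq:budget}
\eta\sum_{n<N}\E|\nabla\widetilde\Phi(\theta_n)|^2\le C .
\end{equation}
The inner-product terms are martingale differences with total variance at most $C/\log M$. Also, $\E\sum_{n<N}\eta^2|g_n|^2\le C/\log M$. By the inequalities of Doob and Markov, with probability at least $1-C/\log M$, every step has length at most $1$ and
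\begin{equation}\label{eq:monotone}
\widetilde\Phi(\theta_{n'})\le\widetilde\Phi(\theta_n)+\delta,
\qquad0\le n\le n'\le N .
\end{equation}
On this event, suppose $|\theta_n|\le R$. Then $|\theta_{n+1}|\le R+1$, so the cutoff is inactive at $\theta_{n+1}$, and $\lambda|\theta_{n+1}|^2/2\le\Phi(\theta_0)+\delta$. By induction, all iterates stay in the ball of radius $R$ and agree with those of \eqref{eq:sgd}.

\step{Step 2: Progress during one epoch.}
Call $\theta$ \emph{unstable} if $|\nabla\widetilde\Phi(\theta)|\ge c$ or $\lambda_{\min}(\nabla^2\widetilde\Phi(\theta))\le-c$. Set
\[
L=\frac4c\log M,\qquad n_1=\lceil L/\eta\rceil,\qquad\varrho=c_1/L,
\]
with a small constant $c_1$ fixed in Step 3. We claim that a run started at an unstable point $\theta$ satisfies
\begin{equation}\label{eq:epoch}
\Gamma:=\eta\sum_{n<n_1}\E|\nabla\widetilde\Phi(\theta_n)|^2\ge c_2L^{-3}
\end{equation}
for a constant $c_2>0$.

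Let $\pi$ be the probability that the run leaves the ball $B(\theta,\varrho)$ by time $n_1$. Apply Cauchy--Schwarz to the drift and Doob's inequality to the noise:
\[
\pi\varrho^2\le\E\max_{n\le n_1}|\theta_n-\theta|^2\le4L\Gamma+C\eta ML .
\]
Since $\eta ML=o(\varrho^2)$, this proves \eqref{eq:epoch} if $\pi\ge1/4$. If $\pi<1/4$ and $|\nabla\widetilde\Phi(\theta)|\ge c$, then with probability at least $3/4$ the gradient norm stays above $c/2$, and \eqref{eq:epoch} again holds. It remains to show that negative curvature forces $\pi\ge1/4$.

\step{Step 3: Escape under negative curvature.}
Let $H=\nabla^2\widetilde\Phi(\theta)$ have least eigenvalue $-\mu\le-c$, with unit eigenvector $e$. Let $\theta_n'$ be a second run with the same randomness, except that the component of $\Xi_0$ along $e$ is negated. The two runs have the same law. Their difference $D_n=\theta_n-\theta_n'$ satisfies
\[
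D_1=-2\eta\langle\Xi_0,e\rangle e,
\qquad
D_{n+1}=(I-\eta H)D_n-\eta(\mathsf r_n+\mathsf m_n)\quad(n\ge1).
\]
Here $\mathsf r_n=\nabla\widetilde\Phi(\theta_n)-\nabla\widetilde\Phi(\theta_n')-HD_n$, so $|\mathsf r_n|\le C\varrho|D_n|$ while both runs are in $B(\theta,\varrho)$. The $\mathsf m_n$ are martingale differences, with conditional second moment at most $CM|D_n|^2$ by \eqref{eq:noise}.

Define $\widetilde D_n$ by the same recursion, but with $\mathsf r_n$ and $\mathsf m_n$ set to zero once either run has left the ball. Put
\[
U_n=\frac{\widetilde D_n}{-2\eta\langle\Xi_0,e\rangle(1+\eta\mu)^{n-1}} .
\]
The matrix $(I-\eta H)/(1+\eta\mu)$ is a contraction that fixes $e$. Unroll the recursion, using the triangle inequality for the $\mathsf r_n$ and orthogonality for the $\mathsf m_n$. For $2\le n\le n_1$, this gives
\[
\|U_n-e\|_{L^2}\le C\big(\varrho L+\sqrt{\eta ML}\big)\max_{1\le i<n}\|U_i\|_{L^2}.
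\]
For small $c_1$ and large $M$, the prefactor is at most $1/20$. Since $U_1=e$, induction gives $\|U_n-e\|_{L^2}\le1/10$.

Thus, with probability at least $3/4$, both $|U_{n_1}|\ge1/2$ and $|\langle\Xi_0,e\rangle|\ge1/10$. On that event,
\[
|\widetilde D_{n_1}|\ge\frac\eta{10}(1+\eta\mu)^{n_1-1}\ge\frac{\eta M^2}{10}>2\varrho .
\]
If both runs had stayed in the ball, we would have $|\widetilde D_{n_1}|=|D_{n_1}|\le2\varrho$. Hence $2\pi\ge3/4$, which completes the proof of \eqref{eq:epoch}.

\step{Step 4: Combine the epochs.}
Divide the full run into $\lfloor N/n_1\rfloor\ge c_3\log^4M$ epochs of length $n_1$. By the Markov property, \eqref{eq:budget}, and \eqref{eq:epoch}, the expected number of epochs with an unstable starting point is at most $CL^3$. With probability at least $1-C/\log M$, some epoch therefore starts at a point $\theta_n$ that is not unstable.

On the event of Step 1, this point has norm at most $R$, so \eqref{eq:strict} gives $\Phi(\theta_n)\le3\delta$. Inequality \eqref{eq:monotone} then gives $\Phi(\theta_N)\le4\delta$.
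\end{proof}

\section{Obtaining the Final Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The discretization argument in Steps 1 and 2 follows \citet{conforti2025}.

\step{Step 1: Variation of the score in time.}
Let $I(t)=\|\bar s_t\|_t^2$. By \eqref{eq:stein}, $I(t_0)\le\E|P_V\chi_{t_0}|^2$, which is bounded independently of $d$. Realize $X_t$ as an Ornstein--Uhlenbeck process with semigroup $\mathsf P_s$. Apply the identity $\nabla\mathsf P_s=e^{-s}\mathsf P_s\nabla$ to the conditional density relative to the Gaussian measure. For $0<t<t'$, this gives
\[
\E[\bar s_t(Z_t)\mid Z_{t'}]=e^{t'-t}\,\bar s_{t'}(Z_{t'}).
\]
Consequently,
\begin{equation}\label{eq:fisher}
I(t')\le e^{-2(t'-t)}I(t),
\qquad
\E|\bar s_t(Z_t)-\bar s_{t'}(Z_{t'})|^2\le I(t)-I(t').
\end{equation}

\step{Step 2: Reverse-process stability.}
The exact reverse process has drift $-x+2\bar s_t$ and diffusion coefficient $\sqrt2$. The sampler \eqref{eq:sampler} solves the same equation with $\bar s_t$ replaced on each interval by the frozen value $\cD F_j(x_j,y)$.

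We use Girsanov's inequality in the following form \citep{chen2023}. For two such processes, the relative entropy of the path laws is at most that of the initial laws plus one quarter of the expected integrated squared drift difference. The expectation is taken under the first law. The Gaussian logarithmic Sobolev inequality bounds the initial term, averaged over $Y$, by $I(T)/2$. For fixed $\theta_N$, we obtain
\begin{align*}
\E_Y\operatorname{KL}\big(p_{t_0}(\cdot\mid Y)\,\|\,\widehat p_{t_0}(\cdot\mid Y)\big)
&\le\frac{I(T)}2+\sum_j\int_{t_{j-1}}^{t_j}\E|\bar s_t(Z_t)-\cD F_j(Z_{t_j})|^2\,dt\\
&\le\frac{I(T)}2+2\Delta\,I(t_0)+2(T-t_0)\,\cE(\theta_N).
\end{align*}
The last line uses \eqref{eq:fisher} and a telescoping sum. The inequalities of Pinsker and Jensen now give
\begin{equation}\label{eq:tv}
\big(\E_Y\TV(p_{t_0}(\cdot\mid Y),\widehat p_{t_0}(\cdot\mid Y))\big)^2
\le I(t_0)\big(e^{-2(T-t_0)}+\Delta\big)+(T-t_0)\,\cE(\theta_N).
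\end{equation}

\step{Step 3: Choose the parameters.}
Choose $T\ge t_0+1$, and then $K$, so that the first term on the right of \eqref{eq:tv} is at most $\epsilon^2/8$. Put $\delta=\epsilon^2/(32(T-t_0))$ and $r'=r+1$. Choose $m,q,\tau,\lambda$ by Theorem~\ref{thm:landscape}(a).

Take $C_0$ so large that $M=C_0d^h$ bounds the parameter count and the failure probability in Proposition~\ref{prop:sgd} is at most $\epsilon/2$. On the success event, $\cE(\theta_N)\le4\delta$, so \eqref{eq:tv} bounds the total-variation error by $\epsilon/2$. On its complement, the error is at most $1$. Taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
The quantity $\E_Y\TV(p_0(\cdot\mid Y),p_{t_0}(\cdot\mid Y))$ is the total-variation distance between the laws of $P_EZ_0$ and $P_EZ_{t_0}$. It depends only on $Q$ and $t_0$. If $Q$ has a density, it tends to zero with $t_0$, by strong continuity of the Ornstein--Uhlenbeck semigroup on Gaussian $L^1$. Choose $t_0$ so that it is at most $\epsilon/2$, and apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$.
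\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $D$ be the degree bound. Let $\mathbf H_j$ be the Hermite tensor of order $j$, normalized so that $A\mapsto\langle A,\mathbf H_j\rangle$ is an isometry from symmetric tensors into Gaussian $L^2$. Put
\[
\zeta_j=\E[\mathbf H_j(P_{S^\perp}Z_0)\mid P_SZ_0]\in(E\ominus S)^{\otimes j}.
\]
Polynomials are dense in $L^2$ of a law with an exponential moment. Closedness therefore gives $\zeta_j=0$ for $1\le j<\ks$. The exponential moment also gives $\E|\zeta_j|^2\le(Cj)^{2j}$ for $j\ge1$.

Let $O,O'$ be independent copies of the random rotation. Expand $\Psi$ in Hermite polynomials of the $S^\perp$ coordinates and apply Cauchy--Schwarz. The squared difference of means is at most $\operatorname{Var}_{\rm null}\Psi$ times
\begin{equation}\label{eq:ld}
\sum_{1\le j_1+\dots+j_n\le D}\E_{O,O'}\prod_{i=1}^n
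\E\big\langle O^{\otimes j_i}\zeta_{j_i},(O')^{\otimes j_i}\zeta_{j_i}\big\rangle .
\end{equation}
Let $\omega$ be the operator norm of $P_{E\ominus S}O^\top O'P_{E\ominus S}$. The $i$th factor has absolute value at most $(CD^2\omega)^{j_i}$. The number $\omega$ is bounded by a sum of at most $r^2$ absolute coordinates of uniform unit vectors, each in dimension at least $d_*-r$. Hence $\E\omega^j\le(Cj/d_*)^{j/2}$.

A nonzero term with exactly $l$ positive indices has total degree $j\ge\ks l$, and there are at most $n^l2^j$ such terms. With $\vartheta=(CD^5/d_*)^{1/2}$, the sum \eqref{eq:ld} is at most
\[
\sum_{l\ge1}n^l\sum_{j\ge\ks l}\vartheta^j .
\]
The assumptions give $n\vartheta^{\ks}\le Cd_*^{-\kappa/6}\to0$, so this bound tends to zero.
\end{proof}

\section{Supplementary Lemmas}

\begin{lemma}[Polynomial approximation]\label{lem:density}
Let $t>0$ and let $S\subseteq E$ be a product subspace. Let $f$ be a measurable function on $S$ that is continuously differentiable in $x$ for almost every $y$. If $\|f\|_t+\|\nabla_xf\|_t<\infty$, there are polynomials $f_n$ on $S$ with
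\[
\|f_n-f\|_t+\|\nabla_xf_n-\nabla_xf\|_t\to0 .
\]
Moreover, $\bar s_{t,S}$ is an $L^2$ limit of $x$-gradients of polynomials on $S$.
\end{lemma}

\begin{proof}
Write $z=(x,y)$ for the coordinates on $S$. The density of $P_SZ_t$ is bounded above. The sets
\[
B_n=\big\{y:|y|\le n,\ \PP(|P_{S_x}X_0|\le n\mid P_{S_y}Y=y)\ge1/2\big\}
\]
increase to a set of full measure. The density is bounded below when $y\in B_n$ and $x$ is in a compact set.

Multiply $f$ by $\mathbf 1_{B_n}(y)$ and by a smooth cutoff in $x/n$. The products converge to $f$ in the stated norm, by dominated convergence. Each has compact support and belongs, together with its $x$-gradient, to Lebesgue $L^2$. Mollification and the upper bound on the density reduce the claim to $f\in C_c^\infty$.

Let $\Lambda(g)=\E[(g\psi_0+\nabla_xg\cdot\psi_1)(P_SZ_t)]$, with $\psi_0,\psi_1\in L^2$, be a functional that vanishes on polynomials. By the exponential moment, $\omega\mapsto\Lambda(e^{i\langle\omega,\cdot\rangle})$ is analytic in a complex strip around the real space. All its derivatives vanish at zero, so it vanishes identically. Fourier inversion gives $\Lambda=0$ on $C_c^\infty$. The Hahn--Banach theorem now proves the first claim.

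For the second claim, write $\bar s_{t,S}=\nabla_xg$, where $g$ is the conditional log-density on $S$ plus $|x|^2/2$. Apply the first claim to $n\tanh(g/n)$, whose $x$-gradient tends to $\bar s_{t,S}$ in $L^2$.
\end{proof}

\begin{lemma}[Dimension-free directional moments]\label{lem:moments}
Define
\[
\ell(\theta;\xi)=|\cD F_J(Z_{t_J})|^2-2\chi_{t_J}\cdot\cD F_J(Z_{t_J})
+\frac1K\sum_j\|\bar s_{t_j}\|_{t_j}^2+\frac\lambda2|\theta|^2 .
\]
Then $\E\ell=\Phi$ and $\nabla\ell=\nabla\ell_{\rm den}+\lambda\theta$. For $|\theta|\le R$, $0\le n\le3$, and unit vectors $e_1,\dots,e_n$,
\[
\E\big|\nabla^n\ell(\theta;\xi)[e_1,\dots,e_n]\big|^2\le C .
\]
\end{lemma}

\begin{proof}
The first two statements follow from \eqref{eq:stein} and the definition of $\ell_{\rm den}$.

Identify a homogeneous polynomial of degree $j$ with a symmetric tensor. Its norm is $\sqrt{j!}$ times the Frobenius norm of that tensor. The substitution in \eqref{eq:network} applies the matrix $(W,\tau I)$ to each tensor index, and this matrix has operator norm at most $|W|+1$. Multiplication of polynomials is a symmetrized tensor product. These are bounded multilinear operations with norms independent of $d$. Hence $F_j$, and its parameter derivatives of order at most three in unit directions, have norm at most $C$.

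By the product rule, it remains to prove that, for $\deg G\le2m$ and each grid time $t$,
\begin{equation}\label{eq:hyper}
\E|\cD G(Z_t)|^4\le C\|G\|^4,
\qquad
\E|\chi_t\cdot\cD G(Z_t)|^2\le C\|G\|^2 .
\end{equation}
Expand $\cW G=\sum_\alpha\He_\alpha(P_Ez)\,g_\alpha(P_{E^\perp}z)$. The number of terms is bounded. Under the Gaussian law on $E^\perp$, we have $\E g_\alpha^2\le\|G\|^2$ and $\E|\nabla g_\alpha|^2\le2m\|G\|^2$. By Gaussian hypercontractivity, the $L^1$ and $L^2$ norms of polynomials of bounded degree are equivalent, uniformly in the dimension. Apply this to $g_\alpha^2$ and $|\nabla g_\alpha|^2$. Since $P_EZ_t$ is independent of $P_{E^\perp}Z_t$ and has moments of all orders, the first bound in \eqref{eq:hyper} follows.

For the second bound, $P_V\chi_t$ has a bounded fourth moment, so Cauchy--Schwarz controls its contribution. The vector $P_{V^\perp}\chi_t$ is centered Gaussian with covariance $(\sigma_t^{-2}-1)I$. It is jointly Gaussian with $P_{V^\perp}X_t$ and uncorrelated with it. This pair is independent of the remaining coordinates of $Z_t$. Thus $P_{V^\perp}\chi_t$ is independent of $Z_t$, and its contribution has second moment at most $\sigma_t^{-2}\E|\cD G(Z_t)|^2$.
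\end{proof}

\end{document}
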